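# Majority Preferential Consistency: Linear-Size Shortlists for Spanning Trees and Closure Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let any number of weighted criteria each rank the edges of a connected graph on $n$ vertices, and let $0<\alpha<1$. We prove that some set $S$ of at most $18(n-1)/\alpha$ edges has the following property: each omitted edge, if added to $S$, would enter the best spanning tree for at most a fraction $\alpha$ of the criteria. For partial orders of mean width $w$ the bound is $18w(n-1)/\alpha$, which is optimal up to a constant factor. Both bounds come from a theorem on arbitrary closure operators, in terms of their mean breadth. It extends the existence of small Condorcet winning sets from elections to all matroids and all path-independent choice functions. A randomized algorithm, polynomial in the input size and $1/\alpha$, attains the bounds with 20 in place of 18.

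## 1 INTRODUCTION

Let $G=(V,E)$ be a connected graph with $n$ vertices and a partial order on its edges. Each linear extension of this order makes Kruskal's algorithm return a spanning tree. Joseph [12] calls these trees *maximal*, and calls an edge *MAX-consistent* if it lies in one of them. Instead of listing preferred trees, as Perny and Spanjaard do [16], he computes the consistent edges in polynomial time. The aim is to give the decision-maker a set small enough to inspect, where every removal is justified by a path of better edges.

With several criteria, this method first needs an aggregated relation without circuits of strict preference. Pareto dominance qualifies, but two opposite rankings already make every edge consistent. Majority rule can have circuits. We therefore apply the consistency test to each criterion separately and let the criteria vote on the result:

*How few edges can be kept, if each removed edge must be inconsistent, relative to the kept edges, for all but a fraction $\alpha$ of the criteria?*

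For total orders on a graph with two vertices, the parallel edges are the candidates of an election. The question then asks for an $\alpha$-undominated set, and for $\alpha=1/2$ a Condorcet winning set in the sense of Elkind, Lang and Saffidine [5]. Jiang, Munagala and Wang [11] proved that $O(1/\alpha)$ candidates suffice. For a majority, Charikar et al. [3] obtained six candidates, and Song, Nguyen and Lin [17] five. The latter also obtained $O(t/\alpha)$ candidates when an outsider is compared with each voter's $t$-th best kept candidate. This is the uniform matroid of rank $t$, and it is the closest earlier result that we know.

These results do not answer the question for general graphs. The stable committees of [11] resist coalitions that *replace* the committee, whereas an omitted edge may *use* the kept edges, and may use different ones for different criteria. The same difference arises when whole solutions are treated as candidates, as in [14]. Applying the election theorem to each class of parallel edges removes nothing from a simple graph. In another direction, Goemans and Vondrák [9] cover the optimal tree of a random subgraph by $O(n\log n)$ edges, for a single ranking and independent failures of fixed probability.

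We show that $18(n-1)/\alpha$ edges suffice for any family of total orders. This follows from a general statement (Theorem 1): if each criterion is a closure operator, and their mean breadth is $d$, then $18d/\alpha$ elements suffice. In the special cases that they cover, [3, 17] have better constants.

The outer structure of the proof comes from [11]: compute a lottery in the spirit of [4], concede a small part of the opposition, sample, and repeat. In [11], progress is measured by the number of voters who are fully settled. For trees, a sample of linear size can leave every criterion unsettled somewhere in the graph. The new step is Lemma 2, which shows that the *breadth* of what remains unsettled still drops by a constant factor. Its only tool is transitivity, in the form of idempotence. Sampling and transitivity are also combined, in a different way, in the domination theorem of [2].

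We recall the consistency test (§ 2.1) and express it as a closure operator (§ 2.2). We then define shortlists (§ 3.1) and show that a two-sided version need not exist for partial orders (§ 3.2). The main theorem is proved in § 4.1 and applied in § 4.2. An algorithm follows (§ 5), and we end with open questions (§ 6).

## 2 PREREQUISITES IN DECISION THEORY

Throughout, $E$ is a non-empty finite set and $m=|E|$. We write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S\setminus\{e\}$. The graph $G$ is connected and loopless, and may have parallel edges.

### 2.1 Preference relations and consistent edges

A **criterion** on the edges is a strict partial order $\succ$, where $f\succ e$ means that $f$ is better than $e$. Its **width** is the largest size of an antichain, so total orders have width 1. A P-acyclic relation, as used in [12], is replaced by the transitive closure of its strict part, computed once on all of $E$. This does not change its linear extensions.

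An edge $e\in X\subseteq E$ is **MAX-consistent in $X$** if Kruskal's algorithm selects it when scanning $X$, best edge first, along some linear extension of $\succ$. The test behind Theorem 3 of [12] is:

> $e$ is MAX-consistent in $X$ if and only if no path of edges $f\in X$ with $f\succ e$ joins the ends of $e$.

Indeed, these better edges precede $e$ in every linear extension, and in some linear extension no other edge does.

### 2.2 Closure operators and breadth

A **closure operator** on $E$ is a map $\varphi:\mathcal P(E)\to\mathcal P(E)$ that is:

- **extensive**: $S\subseteq\varphi(S)$;
- **monotone**: $S\subseteq S'$ implies $\varphi(S)\subseteq\varphi(S')$;
- **idempotent**: $\varphi(\varphi(S))=\varphi(S)$.

We read $e\in\varphi(S)$ as "$e$ adds nothing to $S$". A set $T$ is **independent** if $e\notin\varphi(T-e)$ for every $e\in T$. The **breadth** of $\varphi$ is the largest size of an independent set. No exchange axiom is assumed.

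**Property 1.** Let $\succ$ be a criterion of width $w$ on the edges of $G$. Then
$$\varphi_\succ(S)=S\cup\{e\notin S:\ e\text{ is not MAX-consistent in }S+e\}$$
is a closure operator. Each independent set is a union of $w$ forests, so the breadth is at most $w(n-1)$.

**Proof:** Extensivity is clear, and monotonicity follows from the test. Suppose that a path of edges of $\varphi_\succ(S)$, all better than $e$, joins the ends of $e$. Replace each of its edges $f\notin S$ by a path in $S$ of edges better than $f$. By transitivity, the resulting walk shows that $e\in\varphi_\succ(S)$. This gives idempotence.

By Dilworth's theorem, an independent set $T$ is a union of $w$ chains. If one of them contained a cycle, the worst edge $e$ of that cycle would lie in $\varphi_\succ(T-e)$. ❑

The same proof applies to a matroid of rank $r$, with "$e$ is spanned by better elements" as the test. The breadth is then at most $wr$.

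A **choice function** assigns a subset $C(X)\subseteq X$ to each $X\subseteq E$. It is **path-independent** if it satisfies the following two axioms (see [1]):

- **heritage**: $X'\subseteq X$ implies $C(X)\cap X'\subseteq C(X')$;
- **outcast**: $C(X)\subseteq X'\subseteq X$ implies $C(X')=C(X)$.

The next property is known [15]. We include the short proof.

**Property 2.** If $C$ is path-independent, then $\varphi_C(S)=S\cup\{e: e\notin C(S+e)\}$ is a closure operator of breadth $\max_X|C(X)|$.

**Proof:** Heritage gives monotonicity, and also $C(\varphi_C(S)+e)\subseteq S+e$. Outcast then gives $C(\varphi_C(S)+e)=C(S+e)$, hence idempotence. The independent sets are those with $C(T)=T$. By outcast, these are exactly the values of $C$. ❑

## 3 MAJORITY CONSISTENCY AND SHORTLISTS

### 3.1 The shortlist problem

A **profile** consists of closure operators $\varphi_1,\dots,\varphi_p$ on $E$, with positive weights $\mu_1,\dots,\mu_p$ of sum 1. We still call the indices *criteria*, and write $\mu\{i:\dots\}$ for the total weight of those satisfying a condition. The **mean breadth** $d$ is the weighted mean of the breadths.

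**Definition 1.** A set $S\subseteq E$ is an **$\alpha$-shortlist** if
$$\mu\{i: e\notin\varphi_i(S)\}\le\alpha\qquad\text{for every }e\in E.$$

Every superset of an $\alpha$-shortlist is again one. With the operators of Property 1, we obtain the following problem.

SHORTLIST(ST): Given a connected graph, weighted criteria on its edges and $\alpha\in(0,1)$, return a small edge set $S$ such that each $e\notin S$ is MAX-consistent in $S+e$ for criteria of total weight at most $\alpha$.

Such a set always contains a spanning tree. Otherwise some edge would join two components of $(V,S)$, and would be consistent for every criterion.

**Example 1.** Take the complete graph on $n>4$ vertices, and all total orders on its edges with equal weights. By symmetry, each edge is consistent in $E$ for a fraction $2/n$ of the criteria. Removing every edge that a majority finds inconsistent in $E$ thus removes all edges. The vote has to be taken relative to the edges that are kept.

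### 3.2 Why the condition is one-sided

For one criterion, the output of [12] also has the property that every kept edge is consistent. For several partial orders, even a weak form of this requirement can fail.

**Property 3.** Let $\alpha,\gamma\in(0,1)$. There is a graph with two vertices, and a weighted family of partial orders on its edges, such that every $\alpha$-shortlist $S$ contains an edge that is MAX-consistent in $S$ for criteria of total weight less than $\gamma$.

**Proof:** Choose $k$ with $(1-\gamma/2)^k<\gamma/2$. Thomassen [18] constructed, for every $k$, a finite digraph with all out-degrees at least $k$ and no directed cycle of even length. Use its vertices as the parallel edges.

Draw $X\subseteq E$ by including each edge independently with probability $\gamma/2$. Put $f\succ_X e$ when $f\in X$, $e\notin X$ and $(e,f)$ is an arc. This is a strict partial order, since no edge is both above one edge and below another. Its weight is the probability of $X$.

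Suppose that an $\alpha$-shortlist $S$ contradicts the statement. Each $e\notin S$ has an out-neighbour in $S$, since otherwise it is consistent in $S+e$ for every criterion. Each $e\in S$ has an out-neighbour outside $S$, since otherwise it is consistent in $S$ with weight at most $\gamma/2+(1-\gamma/2)^k<\gamma$. Following such arcs, we reach a directed cycle that alternates between $S$ and $E\setminus S$. Its length is even, a contradiction. ❑

## 4 THE SIZE OF SHORTLISTS

### 4.1 Shortlists for arbitrary closure operators

We allow costs $c:E\to\mathbb R_{>0}$ and write $c(T)=\sum_{e\in T}c(e)$. Put
$$d(c)=\sum_i\mu_i\max\{c(T): T\text{ is independent for }\varphi_i\}.$$
Unit costs give $d(c)=d$.

**Theorem 1.** *For every profile of closure operators on a finite set, every positive cost function $c$ and every $\alpha\in(0,1)$, there is an $\alpha$-shortlist $S$ with $c(S)\le 18\,d(c)/\alpha$. In particular, there is one with at most $18d/\alpha$ elements.*

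The proof needs some notation and two lemmas.

A **state** $(S,A)$ consists of a set $S\subseteq E$ of kept elements and a set $A_i\subseteq E$ for each criterion. If $e\notin A_i$, we have conceded $e$ to criterion $i$: we no longer try to put $e$ in $\varphi_i(S)$.

A set $T$ is **free for $(i,S,A_i)$** if
$$T\subseteq A_i\quad\text{and}\quad e\notin\varphi_i\bigl(S\cup(T-e)\bigr)\ \text{ for all }e\in T.$$
Let $b_i(S,A_i)$ be the largest cost of such a set, and put
$$D(S,A)=\sum_i\mu_i\,b_i(S,A_i).$$
If $S=\emptyset$ and all $A_i=E$, then $D(S,A)=d(c)$. The singleton $\{e\}$ is free whenever $e\in A_i\setminus\varphi_i(S)$. Hence, for every $e$,
$$\mu\{i:e\notin\varphi_i(S)\}\ \le\ \mu\{i:e\notin A_i\}+\frac{D(S,A)}{c(e)}.\tag{1}$$

The first lemma gives a cheap random set that works on average for each element. Its proof uses the regret-matching rule of Hart and Mas-Colell [10]. The final count is of the kind used in the sampling lemmas of [8, 13].

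**Lemma 1.** Let $(S,A)$ be a state, $0<\beta\le1$ and $\eta\ge0$. There is a random set $R\subseteq E$ such that:

(a) $\displaystyle\sum_{i:\,e\in A_i}\mu_i\Pr[e\notin\varphi_i(S\cup R)]\le\beta+\eta$ for every $e\in E$;

(b) $\beta\,\mathbb E\,c(R)\le D(S,A)+\eta\,c(E)$.

If $\eta>0$, then $R$ can be taken to be a uniformly random entry of a list of $J=\lceil 2m/\eta^2\rceil$ sets. Given membership tests for the operators, such a list can be found in an expected number of operations polynomial in $m$, $p$ and $1/\eta$.

**Proof:** First let $\eta>0$. Define
$$q_e(R)=\mu\{i: e\in A_i,\ e\notin\varphi_i(S\cup(R-e))\}.$$
This number does not depend on whether $e\in R$.

For each $e$, maintain two reals $u_e,v_e$, initially zero, and write $z^+=\max(z,0)$. In round $j=1,\dots,J$, form $R_j$ by including each $e$ independently with probability
$$x_e=\frac{v_e^+}{u_e^++v_e^+},$$
taken to be 0 if the denominator vanishes. In all cases $u_e^+x_e=v_e^+(1-x_e)$. If $e\in R_j$, add $\beta-q_e(R_j)$ to $u_e$. Otherwise add $q_e(R_j)-\beta$ to $v_e$.

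Condition on the earlier rounds and on $R_j-e$. The increments then satisfy
$$\mathbb E[u_e^+\Delta u_e+v_e^+\Delta v_e]=(\beta-q_e(R_j))\bigl(u_e^+x_e-v_e^+(1-x_e)\bigr)=0.$$
At most one of the two increments is non-zero, and its absolute value is at most 1. Also $((z+\Delta)^+)^2\le(z^++\Delta)^2$ for all reals $z,\Delta$. So the expectation of
$$\sum_e\bigl((u_e^+)^2+(v_e^+)^2\bigr)$$
grows by at most $m$ in each round. With probability at least $1/2$, the final value of this sum is at most $2mJ\le\eta^2J^2$, and then $u_e,v_e\le\eta J$ for all $e$. Repeat the experiment until these inequalities hold, and let $R$ be a uniformly random entry of the resulting list.

The bound on $v_e$ gives $\mathbb E[\mathbf 1_{e\notin R}\,q_e(R)]\le\beta+\eta$. This is (a), because $e\in R$ implies $e\in\varphi_i(S\cup R)$.

The bound on $u_e$ gives $\beta\Pr[e\in R]\le\mathbb E[\mathbf 1_{e\in R}\,q_e(R)]+\eta$. Multiplying by $c(e)$ and summing, we get
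$$\beta\,\mathbb E\,c(R)\le\mathbb E\sum_i\mu_i\,c(T_i)+\eta\,c(E),$$
where $T_i=\{e\in R\cap A_i: e\notin\varphi_i(S\cup(R-e))\}$. By monotonicity, $T_i$ is free for $(i,S,A_i)$. This proves (b).

Finally, the distributions on $\mathcal P(E)$ form a compact set. Taking a limit point as $\eta\to0$ gives the case $\eta=0$. ❑

Lemma 1 does not yet give a shortlist, since each realization of $R$ may be opposed by its own element. The second lemma controls all such elements together. Suppose that each of $N$ independent samples leaves a large free set. Much of each free set lies in the closures of the other samples, and these parts combine into one free set that is too large.

**Lemma 2.** Fix a criterion $i$, sets $S,B\subseteq E$ and an integer $N\ge2$. Let $Y$ be a random subset of $E$, with any distribution, such that
$$\Pr[e\notin\varphi_i(S\cup Y)]\le 1/N\qquad\text{for all }e\in B.$$
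Then
$$\mathbb E\,b_i(S\cup Y,B)\le\frac{2.72}{N}\,b_i(S,B).$$

**Proof:** Take independent copies $Y_1,\dots,Y_N$ of $Y$. For each $\ell$, let $T_\ell$ be a free set of largest cost for $(i,S\cup Y_\ell,B)$, chosen as a function of $Y_\ell$ alone. Put
$$U_\ell=T_\ell\cap\bigcap_{j\ne\ell}\varphi_i(S\cup Y_j),\qquad U=U_1\cup\dots\cup U_N.$$

The set $T_\ell$ is disjoint from $\varphi_i(S\cup Y_\ell)$, while this closure contains $U_j$ for every $j\ne\ell$. Hence the sets $U_\ell$ are pairwise disjoint.

We claim that $U$ is free for $(i,S,B)$. Clearly $U\subseteq B$. Let $e\in U_\ell$ and put
$$F=\varphi_i\bigl(S\cup Y_\ell\cup(T_\ell-e)\bigr).$$
Since $T_\ell$ is free, $e\notin F$. On the other hand, $F$ contains $S$, $U_\ell-e$ and every $U_j$ with $j\neq\ell$. Monotonicity and idempotence give
$$\varphi_i(S\cup(U-e))\subseteq\varphi_i(F)=F.$$
This proves the claim.

Given $Y_\ell$, each element of $T_\ell$ belongs to $U_\ell$ with probability at least $(1-1/N)^{N-1}\ge\exp(-1)>1/2.72$. Therefore
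$$b_i(S,B)\ \ge\ \mathbb E\,c(U)\ =\ \sum_{\ell=1}^N\mathbb E\,c(U_\ell)\ \ge\ \frac N{2.72}\,\mathbb E\,b_i(S\cup Y,B).$$
❑

**Proof (Theorem 1):** Put $\alpha_t=\alpha(2/11)^t$. We build random states $(S_t,A^t)$, starting from $S_0=\emptyset$ and $A_i^0=E$. Write $D_t=D(S_t,A^t)$. Stage $t$ has three steps.

1. Apply Lemma 1 to $(S_t,A^t)$ with $\beta=3\alpha_t/11$ and $\eta=0$. This gives the distribution of a random set $R$.
2. Put $A_i^{t+1}=\{e\in A_i^t:\ \Pr_R[e\notin\varphi_i(S_t\cup R)]\le1/3\}$.
3. Let $Y_t$ be the union of four independent copies of $R$, and put $S_{t+1}=S_t\cup Y_t$.

*The concessions are small.* By Lemma 1(a) and Markov's inequality, every $e$ satisfies
$$\mu\{i:e\in A_i^t\setminus A_i^{t+1}\}\le3(\beta+\eta)=\alpha_t-\alpha_{t+1}.$$
Summing over the stages and using (1), we obtain, for every outcome,
$$\mu\{i:e\notin\varphi_i(S_t)\}\le\alpha-\alpha_t+\frac{D_t}{c(e)}.\tag{2}$$

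*The free sets shrink.* Condition on everything before step 3 of stage $t$, so that $S_t$ and $A^{t+1}$ are fixed. If $e\notin\varphi_i(S_t\cup Y_t)$, then $e\notin\varphi_i(S_t\cup R)$ for each of the four copies $R$. For $e\in A_i^{t+1}$ this has probability at most $1/81$. Lemma 2 gives
$$\mathbb E\,b_i(S_{t+1},A_i^{t+1})\le\frac{2.72}{81}\,b_i(S_t,A_i^{t+1})\le\frac{2.72}{81}\,b_i(S_t,A_i^t).$$
Average over $i$, remove the conditioning and iterate. With $\lambda=\frac{11}{2}\cdot\frac{2.72}{81}<0.185$, we get
$$\frac{\mathbb E\,D_t}{\alpha_t}\le\lambda^t\,\frac{d(c)}{\alpha}.\tag{3}$$

*The total cost is small.* Let $S_\infty=\bigcup_tS_t$. By Lemma 1(b) and (3),
$$\mathbb E\,c(S_\infty)\le\sum_{t\ge0}\frac{44\,\mathbb E\,D_t}{3\alpha_t}\le\frac{44}{3\cdot0.815}\cdot\frac{d(c)}\alpha\le\frac{18\,d(c)}{\alpha}.\tag{4}$$

By (2), $S_t$ is an $\alpha$-shortlist whenever $D_t\le\alpha_t\min_ec(e)$. By (3), the probability of this event tends to 1 as $t\to\infty$. So $S_\infty$ is almost surely an $\alpha$-shortlist, and by (4) some outcome is an $\alpha$-shortlist of cost at most $18\,d(c)/\alpha$. ❑

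*Remark 1.* Idempotence was used only in Lemma 2, but it cannot be dropped. In a tournament, let $\varphi(S)$ consist of $S$ and the vertices beaten by a member of $S$. This map is extensive and monotone, and has breadth 1. For this single criterion, the shortlists are the dominating sets. Erdős [6] showed that their minimum size is unbounded.

### 4.2 Multicriteria spanning trees and other choice problems

**Theorem 2.** *Let $G$ be a connected graph on $n$ vertices, with weighted partial orders on its edges of mean width $w$. Let $\alpha\in(0,1)$.*

*(a) There is an $\alpha$-shortlist with at most $18w(n-1)/\alpha$ edges.*

*(b) There are a random $\alpha$-shortlist $S$ and a random spanning tree $x$ such that $\Pr[e\in S]\le(18w/\alpha)\Pr[e\in x]$ for every edge $e$.*

*Conversely, for all integers $n\ge2$, $w\ge1$ and all $\alpha\in(0,1)$, there is an instance with criteria of width $w$ in which every $\alpha$-shortlist has at least $w(n-1)/(2\alpha)$ edges. Its graph can be taken simple if $n\ge2w/\alpha$.*

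**Proof:** By Property 1, $d(c)\le w\max_xc(x)$, where $x$ ranges over the spanning trees. So for every positive $c$, Theorem 1 gives a pair $(S,x)$, with $S$ an $\alpha$-shortlist, such that
$$c(S)-(18w/\alpha)\,c(x)\le0.$$
Unit costs give (a). Since there are finitely many pairs, the statement extends by continuity to non-negative $c$. Now consider the zero-sum game in which one player picks $(S,x)$, the other picks $e$, and the first pays $\mathbf 1_{e\in S}-(18w/\alpha)\mathbf 1_{e\in x}$. Its value is at most 0, and the minimax theorem gives (b).

For the converse, put $q=\lceil1/\alpha\rceil-1$, so that $1/(2\alpha)\le q<1/\alpha$. Let $G$ be a union of $qw$ edge-disjoint spanning trees. It can be simple if $n\ge 2w/\alpha$, because $K_n$ contains $\lfloor n/2\rfloor$ such trees. Assign $w$ of the trees to each of $q$ equally weighted criteria. A criterion orders each of its own trees as a chain, leaves these chains mutually incomparable, and puts all other edges in one chain below them. Its width is $w$.

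For its own criterion, an edge is worse only than edges of its own tree, so it is consistent in every set containing it. As $1/q>\alpha$, all $qw(n-1)$ edges must be kept. ❑

In particular, for any number of rankings there are at most $36(n-1)$ edges such that, for each other edge, at least half of the rankings have a kept path of better edges between its ends.

**Corollary 1.** Let $u:E\to\mathbb R$ be a random utility function on the edges of $G$, with an arbitrary joint distribution. For each $\alpha\in(0,1)$, there is a fixed connected spanning subgraph $(V,S)$ with at most $18(n-1)/\alpha$ edges such that, for every edge $e$, adding $e$ to $S$ increases the maximum utility of a spanning tree with probability at most $\alpha$.

**Proof:** Break ties by a fixed order. This gives a distribution on the finitely many total orders of $E$, to which Theorem 2(a) applies. When $e$ is inconsistent in $S+e$, Kruskal's algorithm returns the same tree on $S$ and on $S+e$. ❑

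This covers, for instance, any prior distribution on the coefficients of a weighted sum of objectives.

**Corollary 2.** Let weighted agents have path-independent choice functions $C_i$ on $E$, and put $d=\sum_i\mu_i\max_X|C_i(X)|$. For each $\alpha\in(0,1)$, there is a menu $S$ of at most $18d/\alpha$ items such that $\mu\{i:e\in C_i(S+e)\}\le\alpha$ for every $e\notin S$.

**Proof:** Combine Property 2 and Theorem 1. ❑

Choosing one's best item gives the election setting of [3, 5]. Choosing one's $t$ best items gives that of [17]. Corollary 2 also lets each agent choose greedily in a matroid of their own, or choose the maximal elements of a partial order.

A single ranking of the elements serves all thresholds at once.

**Corollary 3.** For every profile of mean breadth $d>0$, there is an ordering of $E$ whose first $k$ elements form a $(72d/k)$-shortlist, for every integer $k$ with $72d<k\le m$.

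**Proof:** For $j\ge1$, take a $2^{-j}$-shortlist $Z_j$ of size at most $18d\,2^j$. List the elements of $Z_1,Z_2,\dots$ in this order without repetition, and then any remaining elements. Given $k$, let $j\ge1$ be the largest integer with $36d\,2^j\le k$. The first $k$ elements contain $Z_j$, and $2^{-j}<72d/k$. ❑

## 5 COMPUTING A SHORTLIST

Figure 1 runs the construction of § 4.1 with unit costs, approximate lotteries and finitely many stages. It needs only the tests "$e\in\varphi_i(X)$", which are connectivity tests in the case of spanning trees. It never computes a breadth or a largest free set.

---

SHORTLIST($(\varphi_i,\mu_i)_{i\le p}$: profile on $E$, $\alpha$: threshold): return subset of $E$

**begin**

(1) **if** $\emptyset$ is an $\alpha$-shortlist **then return** $\emptyset$ **end if**

(2) $L\leftarrow\lceil\log_5(100m/\alpha)\rceil$; $\kappa\leftarrow1/(40mL)$

(3) $S\leftarrow\emptyset$; $A_i\leftarrow E$ for every $i$

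(4) **for** $t=0,\dots,L-1$ **do**

(5) $\quad a\leftarrow(3/11)\,\alpha\,(2/11)^t$

(6) $\quad\mathcal R\leftarrow$ the list of Lemma 1 for $(S,A)$, with $\beta=(1-\kappa)a$ and $\eta=\kappa a$

(7) $\quad A_i\leftarrow\{e\in A_i: e\notin\varphi_i(S\cup R)$ for at most a third of the entries $R$ of $\mathcal R\}$ for every $i$

(8) $\quad$ add to $S$ the union of four independent uniform entries of $\mathcal R$

(9) **end for**

(10) **if** $S$ is an $\alpha$-shortlist **then return** $S$ **else return** $E$ **end if**

**end** SHORTLIST

---

**Figure 1.** A randomized algorithm for the shortlist problem.

**Theorem 3.** *For a profile of mean breadth $d$ and $\alpha\in(0,1)$, SHORTLIST always returns an $\alpha$-shortlist. Its expected number of operations and membership tests is polynomial in $m$, $p$ and $1/\alpha$. The smallest output of $25k$ independent runs has at most $20d/\alpha$ elements with probability at least $1-2^{-k}$.*

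**Proof:** Lines 1 and 10 ensure that the output is an $\alpha$-shortlist. Since $L=O(\log(2m/\alpha))$, every value of $1/\eta$ in line 6 is polynomial in $m$ and $1/\alpha$. Lemma 1 then gives the running time.

For the size, we may assume that $\emptyset$ is not an $\alpha$-shortlist. Then $d>\alpha$, by (1) applied to the initial state.

In stage $t$ we still have $\beta+\eta=3\alpha_t/11$. Hence (2) and (3) hold for $t\le L$, with the same proofs. By Lemma 1(b), the expected number of elements added in stage $t$ is at most
$$\frac1{1-\kappa}\left(\frac{44\,\mathbb E\,D_t}{3\alpha_t}+4\kappa m\right).$$
Summing as in (4), and using $\kappa\le1/40$, we find that the set $S$ reaching line 10 satisfies
$$\mathbb E|S|\le\frac{40}{39}\left(\frac{18d}\alpha+\frac1{10}\right)\le\frac{19d}{\alpha}.$$
So $|S|>20d/\alpha$ has probability at most $19/20$.

By (2), $S$ can fail the test of line 10 only if $D_L>\alpha_L$. By (3) and $d\le m$, this has probability at most $5^{-L}m/\alpha\le1/100$. One run therefore meets the size bound with probability at least $1/25$, and $(1-1/25)^{25k}\le2^{-k}$. ❑

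## 6 CONCLUSION AND PERSPECTIVES

Preferential consistency was introduced in [12] to reduce an exponential family of preferred trees to a readable set of edges. We have shown that such a reduction remains possible under any conflict between rankings, once each removal may be opposed by a fraction $\alpha$ of them. The worst-case number of edges needed is $\Theta(n/\alpha)$, and the upper bound depends neither on the number of edges nor on the number of criteria. The proof uses only the closure axioms and a bound on the mean breadth.

Several questions remain open. The first concerns structure. For total orders, Theorem 2(b) says that $O(1/\alpha)$ spanning trees suffice in a fractional sense. We do not know whether some shortlist is always a union of $O(1/\alpha)$ spanning trees. Nor do we know whether Property 3 can hold with total orders on larger graphs. Two-sided conditions of this kind are studied for elections in [7].

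The second concerns efficiency. The constant 18 is unlikely to be optimal, and we have no deterministic polynomial algorithm.

The last concerns other combinatorial problems. For paths and matchings, keeping more edges can make an omitted edge more useful, so the consistency test is no longer monotone. It would be interesting to know whether these problems have shortlists of size bounded in terms of $\alpha$ and the size of a solution.

## REFERENCES

[1] M. A. Aizerman and A. V. Malishevski. General theory of best variants choice: some aspects. *IEEE Transactions on Automatic Control* 26, 1981.

[2] N. Bousquet, W. Lochet and S. Thomassé. A proof of the Erdős–Sands–Sauer–Woodrow conjecture. *Journal of Combinatorial Theory, Series B* 137, 2019.

[3] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang. Six candidates suffice to win a voter majority. *STOC* 2025. arXiv:2411.03390.

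[4] Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *EC* 2019.

[5] E. Elkind, J. Lang and A. Saffidine. Condorcet winning sets. *Social Choice and Welfare* 44, 2015.

[6] P. Erdős. On a problem in graph theory. *Mathematical Gazette* 47, 1963.

[7] S. Fish, Y. A. Gonczarowski and S. Hart. Stable menus of public goods: a matching problem. Preprint, 2024.

[8] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25, 2001.

[9] M. X. Goemans and J. Vondrák. Covering minimum spanning trees of random subgraphs. *Random Structures & Algorithms* 29, 2006.

[10] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 2000.

[11] Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *STOC* 2020. arXiv:1910.14008.

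[12] R.-R. Joseph. Global preferential consistency for the topological sorting-based maximal spanning tree problem. arXiv:1203.6534, 2012.

[13] D. R. Karger, P. N. Klein and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM* 42, 1995.

[14] T. Kavitha, J. Matuschke and U. Schmidt-Kraepelin. Condorcet dimension and Pareto optimality for matchings and beyond. arXiv:2602.16289, 2026.

[15] G. A. Koshevoy. Choice functions and abstract convex geometries. *Mathematical Social Sciences* 38, 1999.

[16] P. Perny and O. Spanjaard. A preference-based approach to spanning trees and shortest paths problems. *European Journal of Operational Research* 162, 2005.

[17] H. Song, T. Nguyen and Y.-S. Lin. A few good choices. arXiv:2506.22133, 2025.

[18] C. Thomassen. Even cycles in directed graphs. *European Journal of Combinatorics* 6, 1985.
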